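\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\rankrel}{ReLU-rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{#1.}\\ \emph{Given:} #2\\ \emph{Question:} #3\end{minipage}}\par\medskip}

\title{The ReLU Matrix Decomposition at Fixed Rank:\\ A Sharp Threshold, Inapproximability, and $\ER$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
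A ReLU Matrix Decomposition (RMD) of rank $r$ represents a nonnegative matrix $X$ by $\max(0,WH)$, where $W$ has $r$ columns. Seraghiti, Vandaele and Gillis showed that minimizing the Frobenius error of this model, a problem called Fro-RMD, is NP-hard for binary matrices when $r=1$. We extend their theorem to every fixed rank, and we determine the ranks at which hardness persists with zero error. Exact RMD can be decided in polynomial time for $r\le 2$, and it is strongly NP-hard for every fixed $r\ge 3$. The reduction has a gap, so Fro-RMD cannot be approximated within any factor for $r\ge3$, unless P${}={}$NP. We then show that exact RMD and Fro-RMD are complete for the existential theory of the reals for every fixed $r\ge4$. This holds with entries in $\{0,\dots,5\}$, and with binary entries as soon as $r\ge5$.
\end{abstract}

\section{Introduction}

The ReLU Matrix Decomposition (RMD), introduced by Saul~\cite{saul}, fits a matrix $X\in\R_+^{m\times n}$ by $\max(0,WH)$, with $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$. Its least-squares formulation, Fro-RMD, asks for
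\[
\opt_r(X)=\inf_{W,H}\|X-\max(0,WH)\|_F^2 .
\]
The decomposition is exact when $X=\max(0,WH)$, and the least $r$ for which this is possible is denoted $\rankrel(X)$. The model is attractive because very small ranks can suffice. For instance, all identity matrices have ReLU-rank at most three~\cite{saul,subzero}. We therefore treat $r$ as a constant and study two decision problems.

\problem{Fro-RMD$(r)$}{a nonnegative rational matrix $X$ and a rational $T\ge0$.}{is $\|X-\max(0,\Theta)\|_F^2\le T$ for some real matrix $\Theta$ of rank at most $r$?}

\problem{Exact-RMD$(r)$}{a nonnegative rational matrix $X$.}{is $\rankrel(X)\le r$?}

The second problem is the case $T=0$ of the first. Both belong to $\ER$, the class of problems that reduce in polynomial time to the existential theory of the reals. This class contains NP.

Seraghiti, Vandaele and Gillis~\cite[Theorem~2.1]{svg} proved that Fro-RMD$(1)$ is NP-hard for binary matrices. Their instances have a large optimal error, and their theorem covers neither larger ranks nor exact decompositions. Related models behave in different ways. Exact entrywise power factorization takes polynomial time at every fixed rank~\cite{epmf}, whereas sign-rank~\cite{bk} and matrix completion~\cite{peeters} are NP-hard at rank three. These two hardness results do not transfer directly to RMD. An RMD instance must reveal the value of every positive entry of $WH$, and the set of hidden entries must itself be the sign pattern of a low-rank matrix.

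Our main result is the following.

\begin{theorem}\label{th:main}
Let $r$ be fixed.
\begin{enumerate}
\item[(a)] If $r\ge2$, Fro-RMD$(r)$ is NP-hard for binary matrices.
\item[(b)] If $r\le2$, Exact-RMD$(r)$ can be solved in polynomial time.
\item[(c)] If $r\ge3$, Exact-RMD$(r)$ is strongly NP-hard. Moreover, for some constant $c$, it is NP-hard to distinguish $\rankrel(X)\le r$ from $\opt_r(X)\ge m^{-cm}$, where $X$ has $m$ rows and polynomially bounded integer entries.
\item[(d)] If $r\ge4$, Exact-RMD$(r)$ and Fro-RMD$(r)$ are $\ER$-complete for matrices with entries in $\{0,\dots,5\}$. If $r\ge5$, they are $\ER$-complete for binary matrices.
\end{enumerate}
\end{theorem}

Unless P${}={}$NP, exact RMD is thus tractable precisely when $r\le2$. Part~(c) also rules out approximation algorithms. Since the infimum need not be attained~\cite[Proposition~2.1]{svg}, we allow them an additive tolerance.

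\begin{corollary}
Let $r\ge3$, and let $\alpha(X)\ge1$ be any finite function. Unless P${}={}$NP, no algorithm finds rational factors with $\|X-\max(0,WH)\|_F^2\le\alpha(X)\opt_r(X)+2^{-L}$ in time polynomial in $L$ and the size of $X$.
\end{corollary}
\begin{proof}
Choose $L$ with $2^{-L}<m^{-cm}$. The error of the output then separates the two cases of Theorem~\ref{th:main}(c).
\end{proof}

The reductions for ranks three and four place small gadgets along a convex curve or surface, where distant gadgets interact only through negative entries. Delsarte and Kamp~\cite{dk} used such a placement for block diagonal sign matrices, and~\cite[Theorem~3.2]{svg} adapted it to RMD. In our constructions the blocks overlap and exchange information.

\paragraph{Outline of the paper}
Section~\ref{sec:fro} shows how to raise the rank of an instance and proves part~(a) (Theorem~\ref{th:fro}). Section~\ref{sec:threshold} gives the algorithm for rank two (Theorem~\ref{th:two}) and the reduction for rank three (Theorem~\ref{th:three}). Section~\ref{sec:er} proves part~(d) (Theorems~\ref{th:four} and~\ref{th:five}).

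\section{Complexity of Fro-RMD at every fixed rank}\label{sec:fro}

In this section, we describe a bordering operation that is used throughout the paper, and then apply it to binary matrices. We write $\one$ and $\zero$ for all-one and all-zero blocks.

\subsection{Raising the rank}

If the first column of $X\in\R^{m\times n}$ is $\one$, let
\[
X^+=\begin{pmatrix}X&\one\\ \one^\top&0\end{pmatrix}.
\]
The first column of $X^+$ is again $\one$, so the operation can be repeated.

\begin{lemma}\label{lem:pad}
Let $X\ge0$ have first column $\one$.
\begin{enumerate}
\item[(i)] If $\Theta$ has first column $\one$ and rank at most $r$, then $\Theta^+$ has rank at most $r+1$.
\item[(ii)] Let $\Psi$ have rank at most $r+1$, with $|X^+-\max(0,\Psi)|\le\eta\le1/4$ on the first column, the last column and the last row. Then some $\Theta\in\R^{m\times n}$ of rank at most $r$ satisfies $|\Theta_{ij}-\Psi_{ij}|\le5\eta$ for all $i\le m$ and $j\le n$.
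\end{enumerate}
In particular, $\rankrel(X^+)=\rankrel(X)+1$.
\end{lemma}
\begin{proof}
In (i), we duplicate a column and add one row. For (ii), subtract the first column of $\Psi$ from the last. The corner entry becomes at most $2\eta-1\le-1/2$, and the other entries of that column have modulus at most $2\eta$. The Schur complement $\Theta$ of the corner has rank at most $r$. It differs from the top-left block of $\Psi$ by at most $4\eta(1+\eta)\le5\eta$ in each entry. The last claim follows from (i), and from (ii) with $\eta=0$.
\end{proof}

\subsection{Binary matrices}

We reduce from rank-one binary matrix factorization, which Gillis and Vavasis proved NP-hard~\cite{gv}.

\problem{R1-BMF}{$B\in\{0,1\}^{s\times t}$ and an integer $0\le D\le st$.}{is $\beta:=\min\{\|B-uv^\top\|_F^2: u\in\{0,1\}^s,\ v\in\{0,1\}^t\}$ at most $D$?}

As in~\cite{svg}, repeated rows and columns will force each row and each column of $B$ to choose between two states of equal cost. Let $\varepsilon=1/(8st)$ and $N=3st/\varepsilon^2$, and define
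\[
Y=\begin{pmatrix}B&\zero&\one&\zero\\ \zero&\one&\one&\one\\ \one&\one&\zero&\zero\\ \zero&\one&\zero&\zero\end{pmatrix},
\qquad f(w,h)=\|Y-\min(1,wh^\top)\|_F^2 .
\]
The last three row blocks, and the last three column blocks, have size $N$ and are called $a,b,c$.

\begin{lemma}\label{lem:sat}
We have $N(s+t)+\beta-\frac14\le\inf f\le N(s+t)+\beta$.
\end{lemma}
\begin{proof}
For optimal $u,v$, take $w=(\lambda u,\lambda^3\one,\lambda^{-1}\one,\lambda^{-2}\one)$, and define $h$ from $v$ in the same way. As $\lambda\to\infty$, the nine square blocks of size $N$ cost $0$, the block $B$ costs $\beta$, and each row and column of $B$ costs $N$ in the side blocks. This is the upper bound.

For the lower bound, we may assume $f(w,h)\le N(s+t)+st\le3Nst$. Taking absolute values does not increase $f$, so let $w,h\ge0$. Replacing repeated rows and columns by their best copy, we may also assume that $w$ and $h$ take constant values $w_a,w_b,w_c$ and $h_a,h_b,h_c$ on the three blocks. The error in each entry of the nine square blocks is then at most $\sqrt{3st/N}=\varepsilon$. Hence
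\begin{equation}\label{eq:frame}
w_bh_a,\ w_ah_b,\ w_ch_a,\ w_ah_c\ge1-\varepsilon,\qquad 0<\mu:=w_bh_b\le\varepsilon,\qquad h_b\le2\mu h_a .
\end{equation}
For $i\le s$, put $u_i=1$ if $w_ih_a\ge1$ and $u_i=0$ otherwise, and let
\[
e_i=\min(1,w_ih_c)^2+\begin{cases}(1-\min(1,w_ih_b))^2&\text{if }u_i=1,\\ (w_ih_a)^2/2&\text{if }u_i=0.\end{cases}
\]
Row $i$ costs at least $N(1+e_i-8\mu^2)$ in the side blocks. This is immediate if $u_i=1$. If $u_i=0$, it follows from $z^2+(1-2\mu z)^2\ge1+z^2/2-8\mu^2$ with $z=w_ih_a$. Define $v_j$ and $e'_j$ symmetrically. The block $(b,b)$ costs $N^2\mu^2\ge8N(s+t)\mu^2$. Writing $f_B$ for the cost of the block $B$, we obtain
\begin{equation}\label{eq:budget}
f\ge N(s+t)+N\sum_ie_i+N\sum_je'_j+f_B .
\end{equation}
Thus $e_i\le st/N=\varepsilon^2/3$. It follows that $w_ih_c\le\varepsilon$ for all $i\le s$, that $w_ih_b\ge1-\varepsilon$ if $u_i=1$, and that $w_ih_a\le\varepsilon$ if $u_i=0$. The same holds for columns. By~\eqref{eq:frame},
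\begin{align*}
u_i=v_j=1&\implies w_ih_j=\frac{(w_ih_b)(w_bh_j)}{\mu}\ge\frac{(1-\varepsilon)^2}{\varepsilon}\ge1,\\
u_i=0&\implies w_ih_j=\frac{(w_ih_a)(w_ch_j)}{w_ch_a}\le\frac{\varepsilon^2}{1-\varepsilon}\le\varepsilon,
\end{align*}
and the case $v_j=0$ is symmetric. So $\min(1,w_ih_j)$ is within $\varepsilon$ of $u_iv_j$, and $f_B\ge(1-\varepsilon)^2\beta\ge\beta-\frac14$. Now use~\eqref{eq:budget}.
\end{proof}

Fix $r\ge2$. Let $S$ be the number of entries of $Y$, and set $T=N(s+t)+D+\frac14\le S$. Apply the operation $^+$ to
\[
X_0=\begin{pmatrix}1&\one^\top\\ \one&\one-Y\end{pmatrix}
\]
$r-2$ times. We call the rows and columns that do not meet $\one-Y$ the border. The binary matrix $X$ is obtained by repeating each border row and column $K=36^rS^3$ times. It has polynomial size.

\begin{theorem}\label{th:fro}
Fro-RMD$(r)$ accepts $(X,T)$ if and only if $\beta\le D$. Consequently, Theorem~\ref{th:main}(a) holds.
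\end{theorem}
\begin{proof}
We use the identity $\max(0,1-p)=1-\min(1,p)$.

\medskip\noindent\textbf{The \emph{if} part.}
Lemma~\ref{lem:sat} gives $w,h$ with $f(w,h)<T$. Replacing $Y$ by $wh^\top$ in $X_0$ gives a matrix of rank at most two. Apply $^+$ to it $r-2$ times and repeat the border. The result has rank at most $r$, fits the border exactly, and has error $f(w,h)$.

\medskip\noindent\textbf{The \emph{only if} part.}
Take a solution with error at most $T$, and keep only the best copy of each border row and column. In the resulting matrix $\Psi$, every border entry has error at most $\eta=\sqrt{T/K}$. Apply Lemma~\ref{lem:pad}(ii) $r-2$ times, and let $\eta'=6^{r-2}\eta\le1/4$. We obtain a matrix $\Theta$ of rank at most two whose entries are within $\eta'$ of those of $\Psi$, and whose first row and column are within $\eta'$ of $\one$.

The Schur complement of $\Theta_{11}$ has the form $-wh^\top$, and $|\Theta_{i1}\Theta_{1j}/\Theta_{11}-1|\le5\eta'$. Outside the border, $\Psi$ is therefore within $6^{r-1}\eta$ of $\one-wh^\top$ in each entry. This gives
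\[
\sqrt{f(w,h)}\le\sqrt T+6^{r-1}\eta\sqrt S\le\sqrt T+\frac1{6\sqrt S},
\]
so $f(w,h)<T+\frac12$. By Lemma~\ref{lem:sat}, the integer $\beta$ is less than $D+1$.
\end{proof}

\section{Exact RMD: the threshold between ranks two and three}\label{sec:threshold}

In this section, we prove parts (b) and (c) of Theorem~\ref{th:main}.

\subsection{A polynomial-time algorithm for rank two}

We write $w_i$ for the rows of $W$ and $h_j$ for the columns of $H$. The algorithm rests on the fact that large diagonal matrices need rank three.

\begin{lemma}\label{lem:diag}
A $k$-by-$k$ diagonal matrix with positive diagonal and ReLU-rank at most two has $k\le4$.
\end{lemma}
\begin{proof}
No $w_i\in\R^2$ lies in the cone generated by the others, because $h_i$ separates it from them. If $k\ge5$, three vectors that are consecutive in angular order span an angle of at most $4\pi/5$. The middle one then lies in the cone of the other two.
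\end{proof}

\begin{theorem}\label{th:two}
Exact-RMD$(1)$ and Exact-RMD$(2)$ can be solved in polynomial time.
\end{theorem}
\begin{proof}
Assume $X\neq0$. Deleting a row or column that is a nonnegative multiple of another one preserves the ReLU-rank. We may thus assume that the rows are nonzero and pairwise nonproportional, and likewise for the columns. Such a matrix has ReLU-rank one exactly when it is, up to permutations, diagonal of size at most two. We now consider $r=2$.

\medskip\noindent\textbf{Step 1: a bounded set of rows and columns.}
Say that column $j$ covers row $i$ if $X_{ij}>0$. Compute an inclusion-minimal set $J_1$ of columns covering all rows. Then compute an inclusion-minimal set $J_2$ of columns outside $J_1$ covering all rows that have a positive entry outside $J_1$. Every row with at least two positive entries has two of them in $J=J_1\cup J_2$.

In a minimal cover, each column covers a row that the others miss, which gives a diagonal submatrix. By Lemma~\ref{lem:diag}, we reject unless $|J_1|,|J_2|\le4$. Let $I_0$ be the set of rows with a single positive entry. These entries lie in distinct columns, so we also reject unless $|I_0|\le4$. Define $I$ and $J_0$ by the same procedure applied to $X^\top$.

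\medskip\noindent\textbf{Step 2: elimination of the other vectors.}
Take as unknowns the $w_i$ with $i\in I\cup I_0$ and the $h_j$ with $j\in J\cup J_0$. These are at most $48$ real numbers. For any other row $i$, choose distinct $j,k\in J$ with $X_{ij},X_{ik}>0$. In an exact RMD, $h_j$ and $h_k$ are linearly independent. Indeed, both have a positive inner product with $w_i$, so dependence would make columns $j$ and $k$ of $X$ proportional. Cramer's rule therefore expresses $w_i$ in the unknowns. The remaining $h_j$ are expressed in the same way using $I$.

Require all these denominators to be nonzero, and substitute into the $mn$ conditions $w_i^\top h_j=X_{ij}$ (for $X_{ij}>0$) and $w_i^\top h_j\le0$ (for $X_{ij}=0$). After multiplication by the squared denominators, we have a polynomial system of bounded degree in at most $48$ variables. It is feasible if and only if $\rankrel(X)\le2$. Feasibility of such systems, in a fixed number of variables, is decidable in polynomial time~\cite{renegar}.
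\end{proof}

\subsection{NP-hardness for rank three}

We reduce from the following NP-complete problem~\cite{gj}.

\problem{Exact Cover by 3-Sets}{triples $S_1,\dots,S_N$, with $N\ge2$, whose union is $\{1,\dots,\nu\}$.}{is there a set $I$ such that the triples $S_k$, $k\in I$, partition $\{1,\dots,\nu\}$?}

An exact RMD of our matrix will describe a chain of points in the plane. Each triple contributes a switch that multiplies the horizontal spacing of the chain by one of two factors. A parallelogram below the chain forces the first and last spacings to agree.

\paragraph{The switch}
Completing the diagonal of a $4$-by-$4$ matrix to rank two is a classical example of a completion problem that leads to a quadratic equation; see~\cite[Example~3.1]{bbs}. We need a variant with two solutions that are both nonpositive. For $0<\delta<1/9$, let
\[
G(\delta)=\begin{pmatrix}
0&1-\delta&7+\delta&16+8\delta\\
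1-\delta&0&2-2\delta&7+\delta\\
5+3\delta&2-2\delta&0&1-\delta\\
9+12\delta+3\delta^2&5+3\delta&1-\delta&0
\end{pmatrix}.
\]
For $D=G(\delta)+\diag(d)$, the mixed differences $K_{ij}=D_{i,j+1}+D_{i+1,j}-D_{ij}-D_{i+1,j+1}$ form the matrix
\[
K=\begin{pmatrix}
2-2\delta-d_1-d_2&4+4\delta+d_2&4+4\delta\\
2+6\delta+d_2&4-4\delta-d_2-d_3&4+4\delta+d_3\\
(1+\delta)(1+3\delta)&2+6\delta+d_3&2-2\delta-d_3-d_4
\end{pmatrix}.
\]
It has rank one for the following two choices of $d$:
\begin{equation}\label{eq:states}
\begin{aligned}
\text{on:}\quad&d=(0,-4\delta,0,-10\delta-6\delta^2),&K&=(2,\,2,\,1+3\delta)^\top(1+\delta,\,2,\,2+2\delta),\\
\text{off:}\quad&d=(-10\delta-6\delta^2,0,-4\delta,0),&K&=(2+2\delta,\,2,\,1+\delta)^\top(1+3\delta,\,2,\,2).
\end{aligned}
\end{equation}
In both states, $\max(0,D)=G(\delta)$ and the entries of $D$ lie in $[-2,17]$. For arbitrary $d$, put $\sigma=d_2+d_3+4\delta$. Expanding gives
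\begin{equation}\label{eq:minors}
\begin{aligned}
K_{12}K_{23}-K_{13}K_{22}&=d_2d_3+8(1+\delta)\sigma,\\
K_{21}K_{32}-K_{31}K_{22}&=d_2d_3+(1+3\delta)(3+\delta)\sigma .
\end{aligned}
\end{equation}
The two coefficients of $\sigma$ differ by more than $3$.

\paragraph{The spacings}
We adapt the usual encoding of exact covers by products of primes~\cite{gj}. Let $p_1<\dots<p_\nu$ be the first $\nu$ primes above $12N$; they are polynomially bounded since $\nu\le3N$. Put $\theta_e=p_e/(p_e-1)$. Let $t_k$ be the product of the $\theta_e$ over the elements $e$ that first appear in $S_k$, and set
\[
q_k=\prod_{e\in S_k}\theta_e,\qquad \delta_k=\frac{q_k-1}3,\qquad \tau_k=\frac2{t_k}.
\]
We have $\prod_kt_k\le\prod_kq_k\le(1+\frac1{12N})^{3N}<\frac43$. In particular, $0<\delta_k<1/9$ and $3/2<\tau_k\le2$.

For $I\subseteq\{1,\dots,N\}$, define $g_1,\dots,g_{3N+1}$ by $g_1=1$ and
\begin{equation}\label{eq:gaps}
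(g_{3k-2}:g_{3k-1}:g_{3k})=\begin{cases}(2:2:1+3\delta_k)&\text{if }k\in I,\\ (2+2\delta_k:2:1+\delta_k)&\text{if }k\notin I,\end{cases}
\qquad g_{3k+1}=\tau_kg_{3k}.
\end{equation}

\begin{lemma}\label{lem:gaps}
For every $I$, all $g_i$ lie in $[1/3,4/3]$. Moreover, $g_{3N+1}=1$ if and only if $I$ is an exact cover.
\end{lemma}
\begin{proof}
The ratio $g_{3k+1}/g_{3k-2}$ is $q_k/t_k$ if $k\in I$, and $1/t_k$ otherwise. Hence $3/4<g_{3k+1}<4/3$ for all $k$, and~\eqref{eq:gaps} gives the other bounds. If $I$ covers the element $e$ exactly $n_e$ times, then $g_{3N+1}=\prod_e\theta_e^{n_e-1}$. For the largest $e$ with $n_e\ne1$, if there is one, the prime $p_e$ cannot cancel in this product.
\end{proof}

\paragraph{The matrix}
Let $\Gamma=10^6N^2$. The matrix $X$ has rows $A,P_1,\dots,P_{3N+2},Q_1,\dots,Q_4$. Its columns are listed below, for $1\le k\le N$ and $1\le j\le4$. Entries that are not listed are zero.
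\begin{center}
\begin{tabular}{lll}
\toprule
Column&Rows&Values\\
\midrule
$E$&all&$1$\\
$C_{k,j}$&$A;\ P_{3k-2},\dots,P_{3k+1}$&$1$; the $j$th column of $G(\delta_k)$\\
$U_k$&$A;\ P_{3k},P_{3k+1},P_{3k+2}$&$1;\ 1,\,1000,\,1$\\
$V_k$&$A;\ P_{3k},P_{3k+1},P_{3k+2}$&$1;\ 1,\,1001,\,2+\tau_k$\\
$U'$&$A;\ P_{3N},P_{3N+1},P_{3N+2}$&$1;\ 2,\,1001,\,2$\\
$R$&$P_{3N},P_{3N+1},P_{3N+2};\ Q_3,Q_4$&$1,\,2,\,2+\tau_N;\ 2,\,2+\tau_N$\\
$L_1$&$A;\ P_1,P_2;\ Q_1,Q_2$&$1;\ 11\Gamma,\,2\Gamma;\ 10\Gamma,\,\Gamma$\\
$L_2$&$A;\ P_1,P_2;\ Q_1,Q_2$&$1;\ 12\Gamma,\,2\Gamma;\ 11\Gamma,\,\Gamma$\\
$B_1$&$Q_1,Q_2,Q_3,Q_4$&$1,\,1,\,2,\,2$\\
$B_2$&$Q_1,Q_2,Q_3,Q_4$&$2,\,1,\,2,\,1$\\
\bottomrule
\end{tabular}
\end{center}
The columns $C_{k,j}$ form switch $k$. The columns $U_k,V_k$, together with $U'$ when $k=N$, form link $k$. The rows $P_i$ listed for a switch or link column are its \emph{window}.

\begin{theorem}\label{th:three}
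If an exact cover exists, then $\rankrel(X)\le3$. Conversely, for an absolute constant $c_0$, a matrix $\Theta$ of rank at most three can satisfy $|X-\max(0,\Theta)|\le N^{-c_0N}$ entrywise only if an exact cover exists.
\end{theorem}
\begin{proof}
\textbf{The \emph{if} part.}
Let $I$ be an exact cover, with spacings $g_i$. Let $D_k$ be the completion~\eqref{eq:states} of $G(\delta_k)$ that is on if $k\in I$ and off otherwise. We represent row $A$ by $(0,0,1)$ and every other row by a vector $(1,x,y)$, that is, by a point of the plane. A column is then an affine function of $(x,y)$, and its entry in row $A$ is the coefficient of $y$.

\medskip\noindent\textbf{Step 1: the chain.}
Put $P_i=(x_i,y_i)$, where $x_1=0$, $x_{i+1}=x_i+g_i$ and $y_1=y_2=0$. Define the other ordinates successively by two requirements:
\begin{itemize}
\item on the window of switch $k$, the ordinates minus the first column of $D_k$ are an affine function of $x$;
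\item on the window of link $k$, the ordinates minus $(1,1000,1)$ are an affine function of $x$.
\end{itemize}
By~\eqref{eq:states} and~\eqref{eq:gaps}, any two columns of $D_k$ differ by an affine function of $x$. The same is true of the columns of link $k$. So for each switch or link column there is an affine function $\ell$ such that $y-\ell(x)$ takes the required values on the window and on $A$. We call the slope of $\ell$ the slope of the column.

\medskip\noindent\textbf{Step 2: the entries outside the windows.}
Let $s_i=(y_{i+1}-y_i)/g_i$. A column of slope $a$ changes by $g_i(s_i-a)$ from $P_i$ to $P_{i+1}$. By Lemma~\ref{lem:gaps}, a column of switch $k$ satisfies $|s_i-a|\le57$ for $3k-2\le i\le3k$. For a column of link $k$, both $s_{3k}-a$ and $a-s_{3k+1}$ lie in $[700,3000]$.

Let group $k$ consist of $s_{3k-2},s_{3k-1},s_{3k}$ and the slopes of switch $k$, and let group $N+1$ be $\{s_{3N+1}\}$. Each group has diameter at most $114$. The slopes of link $k$ therefore lie more than $500$ below group $k$ and more than $500$ above group $k+1$. Hence every switch or link column drops by more than $100$ at each step away from its window. It is at most $17$ at both ends of the window, so it is negative on all other $P_i$.

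The same estimates bound all slopes by $10^4N$ in modulus. Since $x_{3N+2}\le6N$, all $|y_i|$, and all $|\ell(x)|$ with $0\le x\le x_{3N+2}$, are at most $\Gamma/2$.

\medskip\noindent\textbf{Step 3: the parallelogram.}
Let $x_*=x_{3N+1}$. By Lemma~\ref{lem:gaps}, $x_{3N+2}=x_*+1$. Put
\[
Q_1=(0,-\Gamma),\quad Q_2=(1,-\Gamma),\quad Q_3=(x_*,-\Gamma-1),\quad Q_4=(x_*+1,-\Gamma-1).
\]
All switch and link columns are negative at these points. For the remaining columns, take
\begin{align*}
E&=1,&L_1&=y+11\Gamma-9\Gamma x,&B_1&=1-(y+\Gamma),\\
R&=1+(x-x_{3N})/g_{3N},&L_2&=y+12\Gamma-10\Gamma x,&B_2&=2-x-x_*(y+\Gamma).
\end{align*}
These functions take the listed values. The function $R$ is nonpositive for $x\le x_{3N-1}$, because $g_{3N-1}\ge g_{3N}$. The functions $L_1,L_2$ are nonpositive at their unlisted points, where $x\ge4/3$ and $y\le\Gamma$. The functions $B_1,B_2$ are negative on every $P_i$. Finally, $R,B_1,B_2$ are nonpositive on $A$. We have built an exact RMD.

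\medskip\noindent\textbf{The \emph{only if} part.}
Let $\eta=N^{-c_0N}$. The constants in $O(\cdot)$ below are absolute, and $c_0$ is chosen large in terms of them. The names of rows and columns now refer to $\Theta$, which is within $\eta$ of $X$ wherever $X$ is positive. We recover the spacings from the column $R$. Put
\[
\gamma_i=R(P_{i+1})-R(P_i),\qquad \Lambda=\max(1,\|R\|_\infty).
\]
Recall that the rows and columns of any nonsingular $3$-by-$3$ submatrix span all rows and all columns of $\Theta$.

\medskip\noindent\textbf{Step 1: the entry $R(A)$ is small.}
The submatrix of $X$ on $P_{3N},P_{3N+1},P_{3N+2}$ and $E,U_N,V_N$ has bounded entries and determinant $999(1+\tau_N)$. We use the convention, made explicit here, that the entry of $X$ in row $A$ and column $E$ is \emph{zero}: the word ``all'' in the table refers to all the points $P_i,Q_j$, in agreement with the function $E=1$ of the \emph{if} part. Solving on these three rows shows that the relations $U'=E+U_N$ and $R=E-U_N+V_N$ hold between whole columns of $\Theta$, after changing the coefficients of $E,U_N,V_N$ by $O(\eta)$. In row $A$, the columns $U',U_N,V_N$ all equal $1+O(\eta)$. The first relation gives $E(A)=O(\eta)$, and the second then gives $R(A)=O(\eta)$.

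\medskip\noindent\textbf{Step 2: every switch is on or off.}
Consider a $4$-by-$4$ matrix with rows $A,P_i,P_{i+1},P_{i+2}$ and columns $E,c_1,c_2,c_3$. If its first row is $(0,1,1,\kappa)$ and its first column is $(0,1,1,1)^\top$, its determinant is
\begin{equation}\label{eq:det}
\pm\det\big(\Delta(c_2-c_1),\ \Delta(c_3-\kappa c_1)\big),\qquad
\Delta c=\begin{pmatrix}c(P_{i+1})-c(P_i)\\ c(P_{i+2})-c(P_{i+1})\end{pmatrix}.
\end{equation}
Fix $k$, let $d$ be the diagonal of the block of $\Theta$ that corresponds to $G(\delta_k)$, and define $K$ and $\sigma$ as above. Take the minor of $\Theta$ with $i=3k-2$ and columns $E,C_{k,2},C_{k,3},C_{k,4}$, and the minor with $i=3k-1$ and columns $E,C_{k,1},C_{k,2},C_{k,3}$. Both vanish, and all their entries except $d_2,d_3$ are known up to $O(\eta)$. By~\eqref{eq:det} with $\kappa=1$, both expressions in~\eqref{eq:minors} are $O(\eta)(1+|d_2|)(1+|d_3|)$. Since $|d_2|+|d_3|\le|d_2+d_3|+2\sqrt{|d_2d_3|}$, we get
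\[
|d_2d_3|+|\sigma|=O(\eta)\,(1+|d_2d_3|+|\sigma|).
\]
So $d_2d_3$ and $\sigma$ are $O(\eta)$, and $(d_2,d_3)$ is within $O(\sqrt\eta)$ of $(-4\delta_k,0)$ or of $(0,-4\delta_k)$. Put $k\in I$ in the first case and $k\notin I$ otherwise, and let $g_i$ be the spacings of $I$.

Next, take the minors with columns $E,C_{k,2},C_{k,3},R$ for $i=3k-2$ and $i=3k-1$, and with columns $E,U_k,V_k,R$ for $i=3k$. By~\eqref{eq:det} with $\kappa=0$, the three quantities
\[
K_{12}\gamma_{3k-1}-K_{22}\gamma_{3k-2},\qquad K_{22}\gamma_{3k}-K_{32}\gamma_{3k-1},\qquad \gamma_{3k+1}-\tau_k\gamma_{3k}
\]
are $O(\eta\Lambda)$. Comparing with~\eqref{eq:states} and~\eqref{eq:gaps} gives $\gamma_{i+1}/g_{i+1}=\gamma_i/g_i+O(\sqrt\eta\Lambda)$. Therefore
\begin{equation}\label{eq:prop}
\gamma_i=g_i\gamma_1+O(N\sqrt\eta\,\Lambda)\qquad\text{for }1\le i\le3N+1.
\end{equation}

\medskip\noindent\textbf{Step 3: the first and last spacings agree.}
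On the columns $E,L_1,L_2$, the rows $A,P_1,P_2$ are within $O(\eta)$ of
\[
\begin{pmatrix}0&1&1\\1&11\Gamma&12\Gamma\\1&2\Gamma&2\Gamma\end{pmatrix}.
\]
This matrix has determinant $\Gamma$, and its inverse has entries $O(\Gamma)$. For $j=1,2$, the row relation $Q_j=P_j-\Gamma A$ thus holds after changing the coefficients of $A,P_1,P_2$ by $O(\Gamma^2\eta)$. Hence $R(Q_j)=R(P_j)+O(N^4\eta\Lambda)$.

Similarly, the submatrix of $X$ on $Q_1,Q_2,Q_3$ and $E,B_1,B_2$ has determinant $1$, so $Q_4=Q_2+Q_3-Q_1$ holds after changing the coefficients by $O(\eta)$. It follows that
\begin{equation}\label{eq:close}
\gamma_1=R(Q_4)-R(Q_3)+O(N^4\eta\Lambda)=\tau_N+O(N^4\eta\Lambda).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Since $R(P_{3N})=1+O(\eta)$, summing~\eqref{eq:prop} and using Step~3 gives $\Lambda=O(N)+O(N^5\sqrt\eta\Lambda)$. Thus $\Lambda=O(N)$. The table gives $\gamma_{3N+1}=\tau_N+O(\eta)$, so~\eqref{eq:prop} and~\eqref{eq:close} yield
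\[
g_{3N+1}=1+O(N^5\sqrt\eta).
\]
The left side is a rational number with denominator $N^{O(N)}$. For large $c_0$ it must equal $1$, and $I$ is an exact cover by Lemma~\ref{lem:gaps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
The column $E$ of $X$ is zero in row $A$, so we raise the rank with a slight variant of $^+$. Append a copy $E'$ of the column $E$, and then a row that is $0$ on $E'$ and $1$ elsewhere. In the exact RMD built above, the column $E$ of $\Theta$ equals that of $X$, so the proof of Lemma~\ref{lem:pad}(i) applies. Doing this $r-3$ times would require control of the hidden entries $E(A)$ and $E'(A)$. To avoid this, we first replace the row $A$ by a point.

Call $X$ \emph{before} this change the base matrix, and define instead, for $r\ge3$,
\[
X_r=\begin{pmatrix}X&b\one^\top\\ \one a^\top&\one+I_{r-3}\end{pmatrix}
\]
only when a positive column $b$ of $X$ is available. We obtain one by appending to $X$ the column $F$ of the affine function $1+y/\Gamma$ if the ordinates are known. Since they depend on the cover, we use the following direct argument instead.

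Let $\rho=r-3$. Append to $X$ rows $Z_1,\dots,Z_\rho$, equal to $1$ on every old column except $U'$, where they equal $2$. Append, for each $l\le\rho$, a column $E_l$ that copies $E$ and a column $U_l'$ that copies $U'$, and add $1$ to their entries in row $Z_l$. Call the result $X^{(r)}$. On the old rows, the new columns are duplicates, so an exact cover gives $\rankrel(X^{(r)})\le3+\rho=r$.

Conversely, let $\Psi$ have rank at most $r$ and fit $X^{(r)}$ entrywise within a small $\eta$; the constants may now depend on $r$. The submatrix of $X^{(r)}$ on the rows $P_{3N},P_{3N+1},P_{3N+2},Z_1,\dots,Z_\rho$ and the columns $E,U_N,V_N,E_1,\dots,E_\rho$ is positive, with bounded entries and determinant $999(1+\tau_N)$. On these rows, $U'=E+U_N$ and $U_l'=E_l+U_N$. These relations hold between whole columns of $\Psi$ after changing the coefficients by $O(\eta)$. In row $A$, they give
\[
\max\big(|E(A)|,|E_1(A)|,\dots,|E_\rho(A)|\big)=O(\eta).
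\]
Hence the columns $E_l-E$ of $\Psi$ are $O(\eta)$ on all old rows, and form the block $I_\rho+O(\eta)$ on the rows $Z_l$. Those rows are bounded. The Schur complement of this block has rank at most three and fits $X$ within $O(\eta)$. By Theorem~\ref{th:three}, without an exact cover some entry of $X^{(r)}$ has error at least $N^{-O(N)}$.

Finally, multiply each column by the least common denominator of its entries. A column involves at most one $\delta_k$ or $\tau_k$, so the entries become polynomially bounded integers. This scaling preserves the ReLU-rank and cannot decrease the optimal error.
\end{proof}

\section{Exact RMD and the existential theory of the reals}\label{sec:er}

In this section, we prove Theorem~\ref{th:main}(d). All matrices below have a first column equal to $1$ in every row, so by Lemma~\ref{lem:pad} it suffices to treat ranks four and five. For such a matrix, we may include $\one$ in a basis of the column space of $\Theta$. An exact RMD of rank $r$ can then be written in the affine form of~\cite{dk,svg}: rows are points of $\R^{r-1}$, and columns are affine functions.

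\subsection{Planar systems}

We start from the following $\ER$-complete problem~\cite{aam}.

\problem{ETR-INV}{equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$.}{do they have a common solution with all variables in $[1/2,2]$?}

A \emph{planar system} consists of constraints of the forms
\begin{equation}\label{eq:types}
x+y+z=0,\qquad 2x+2y+xy=0,\qquad x=-1/4,\qquad x\ge0,
\end{equation}
whose incidence graph, with one edge for each occurrence of a variable in a constraint, is planar. The next lemma adapts two known devices: squaring by means of inversion~\cite{aam}, and removal of crossings by addition~\cite{dkmr}.

\begin{lemma}\label{lem:planar}
An ETR-INV instance can be transformed in polynomial time into a planar system. The system has a solution with all variables in $[-1/4,1/4]$ if the instance is feasible, and no real solution otherwise.
\end{lemma}
\begin{proof}
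The first constraint in~\eqref{eq:types}, with repeated variables allowed, defines zero, negation, addition and halving. The second defines $y=\psi(x)=-2x/(2+x)$. Squaring is then defined by
\[
\psi\Big(\frac{\psi(x)+\psi(-x)}2\Big)=-\frac{x^2}2 .
\]
Temporarily allow the constraint $x=\varepsilon$, where $\varepsilon=2^{-k}$ and $k\ge3$ is odd. Replace each variable $\xi$ by $x=\varepsilon\xi$. The linear equations and the bounds $\varepsilon/2\le x\le2\varepsilon$ can be expressed, and $\xi\xi'=1$ becomes $(x+x')^2-(x-x')^2=(2\varepsilon)^2$. Each auxiliary value results from a bounded number of operations on numbers of modulus at most $2\varepsilon$. For a suitable absolute constant $k$, all values therefore lie in $[-1/8,1/8]$.

Draw the incidence graph with polynomially many crossings, each involving two edges. Around a crossing, cut the two edges at new variables $x_1,y_1,x_2,y_2$, in cyclic order. Put a new variable $z$ at the center, and impose
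\[
x_1+y_1+z=0,\qquad y_1+x_2+z=0,\qquad x_2+y_2+z=0.
\]
This is planar and forces $x_1=x_2$ and $y_1=y_2$, with $|z|\le1/4$. A piece of an edge that joins two variables $x,x'$ is replaced by $x+u+u=0$ and $x'+u+u=0$, with $u$ new. Finally, replace each constraint $x=\varepsilon$ by its own pendant path $c_0=-1/4$, $c_j+c_{j+1}+c_{j+1}=0$, in which $c_{k-2}$ is $x$.
\end{proof}

\subsection{Rank four}

\paragraph{The layout}
Given a planar system, replace each variable by a tree directed towards the constraints in which it occurs, preserving planarity. Its root has one outgoing arc. Its other nodes are \emph{copy nodes}, with one incoming arc and one or two outgoing arcs. A solution now assigns a value $x_e$ to each arc $e$, with equal values at each copy node.

A planar graph of degree at most three can be drawn, in polynomial time, on a square grid of polynomial size, with edges as internally disjoint grid paths~\cite{tt}. Make the grid points along these paths copy nodes. Replace every grid point by the unit square around it, cut into two triangles by the diagonal of slope $-1$. At least one of the two triangles meets at most one arc of the node. Put the node in the other triangle, and route that arc, if present, across the diagonal through a new copy node.

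Each node now occupies its own triangle. Each arc crosses the common edge of two occupied triangles, and no edge is crossed twice. After a translation, the vertices of the triangles lie in $\mathbb Z^2$. Let $\ell_e$ and $\rho_e$ be the left and right ends of the edge crossed by $e$, as seen when moving along $e$.

\paragraph{The matrix}
A \emph{cell} is an occupied triangle, or one of its edges or vertices. The matrix $X$ has three kinds of rows:
\begin{itemize}
\item one row for each vertex, which belongs to the cells containing that vertex;
\item a row $P_e$ for each arc $e$, which belongs to the crossed edge and its two triangles;
\item a row $Z$ for each triangle holding a constraint $x+y+z=0$, which belongs to that triangle.
\end{itemize}
The value $x_e$ will be encoded by
\begin{equation}\label{eq:encode}
P_e=\frac{2-x_e}3\,\ell_e+\frac{1+x_e}3\,\rho_e .
\end{equation}
The first column is $\one$. Each cell has an indicator column, equal to $1$ on its rows and $0$ elsewhere. Finally, a triangle $ABC$ has the following \emph{gadget columns}, with unlisted entries equal to zero.
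\begin{enumerate}
\item \emph{Copy node.} For the incoming arc $e$ and each outgoing arc $f$, name the vertices so that $e$ crosses $AB$ and $f$ crosses $AC$. One column is $4$ on all rows of $BC$ and $1$ on $P_e,P_f$.
\item \emph{Constraint $x+y+z=0$.} For each of the three arcs $e$, name the vertices so that $A=\rho_e$ and $B=\ell_e$. One column is $4$ on all rows of $BC$ and $1$ on $P_e,Z$.
\item \emph{Constraint $2x+2y+xy=0$.} Name the arcs and vertices so that $A=\rho_e=\ell_f$, $B=\ell_e$ and $C=\rho_f$. One column is $(2,1,5,1)$ on $(B,P_e,C,P_f)$.
\item \emph{Constraint $x=-1/4$.} One column is $(1,2,5)$ on $(\ell_e,P_e,\rho_e)$.
\item \emph{Constraint $x\ge0$.} One column is $(1,3)$ on $(P_e,\rho_e)$.
\end{enumerate}
The matrix has entries in $\{0,\dots,5\}$ and is built in polynomial time.

\begin{theorem}\label{th:four}
For the system of Lemma~\ref{lem:planar}, $\rankrel(X)\le4$ if and only if the ETR-INV instance is feasible. Consequently, Exact-RMD$(4)$ is $\ER$-complete.
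\end{theorem}
\begin{proof}
In a triangle $ABC$, let $\alpha$ denote the barycentric coordinate of $A$. At a copy node, $A$ lies on the same side of $e$ and $f$. So, under~\eqref{eq:encode}, $\alpha(P_e)=\alpha(P_f)$ is equivalent to $x_e=x_f$. At a node with three incoming arcs, each vertex is the right end of one arc and the left end of another.

\medskip\noindent\textbf{The \emph{if} part.}
Take a solution with $|x_e|\le1/4$. Place the vertex $(a,b)$ at $(a,\,b,\,a^2+b^2+(a+b)^2)\in\R^3$, and place $P_e$ according to~\eqref{eq:encode}. Give each $Z$ the barycentric coordinate $(1+x_e)/3$ at $\rho_e$, for the three arcs of its triangle. These coordinates are positive and sum to one.

\medskip\noindent\textbf{Step 1: each column is realized on its triangle.}
For an indicator column, choose an occupied triangle containing the cell. Take $1$ minus a large multiple of the sum of the barycentric coordinates of the vertices outside the cell. For the gadget columns, we follow the five cases above.
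\begin{enumerate}
\item Take $4-3\alpha/\alpha(P_e)$. It is nonpositive at $A$, because $0<\alpha(P_e)\le3/4$.
\item Take the same function. At the point $P_f$ on $AC$, it equals $4-3(2-x_f)/(1+x_e)\le-1/5$. It is smaller still at $A$.
\item The edges $AB$ and $AC$ prescribe at $A$ the two values
\begin{equation}\label{eq:nonlin}
2-\frac3{1+x_e}\qquad\text{and}\qquad5-\frac{12}{2-x_f}.
\end{equation}
They agree exactly when $2x_e+2x_f+x_ex_f=0$, and the first is negative.
\item The three values are consistent exactly when $x_e=-1/4$. Give the third vertex the value $0$.
\item The value $v$ at $\ell_e$ is determined by $(2-x_e)v=-3x_e$, so $v\le0$. Give the third vertex the value $0$.
\end{enumerate}

\noindent\textbf{Step 2: extension to the other rows.}
The vertices of a triangle are the integer points with $a\in\{i,i+1\}$, $b\in\{j,j+1\}$ and $a+b\in\{k,k+1\}$, for suitable $i,j,k$. The expression
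\[
\varphi=(a-i)(a-i-1)+(b-j)(b-j-1)+(a+b-k)(a+b-k-1)
\]
is an affine function of the lifted point. It vanishes at these three vertices and is positive at all others. Every row outside the triangle is a convex combination of vertices with positive weight on one of the others, so $\varphi$ is positive there too. Extend each function of Step~1 affinely to $\R^3$, and subtract a large multiple of $\varphi$. It is unchanged on its triangle and negative on all other rows. This gives an exact RMD of rank at most four.

\medskip\noindent\textbf{The \emph{only if} part.}
Consider an exact RMD in affine form, with points in $\R^3$. The indicator column of a cell equals $1$ on the affine hull of its rows, so this hull contains no other row. Along a chain vertex${}\subset{}$edge${}\subset{}$triangle, the hulls thus increase strictly. The last one is not $\R^3$, since some row lies outside the triangle. Their dimensions are therefore $0$, $1$ and $2$. So every triangle is nondegenerate, each $Z$ lies in the plane of its triangle, and each $P_e$ lies on the line $\ell_e\rho_e$. Define $x_e$ by~\eqref{eq:encode}.

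In cases 1 and 2, the column restricts to $4-\lambda\alpha$ on the plane of the triangle, with $\lambda\ne0$. Case~1 gives $x_e=x_f$. Case~2 shows that the barycentric coordinates of $Z$ are the three numbers $(1+x_e)/3$, so the three values $x_e$ sum to zero. In case~3, we have $P_e\ne B$ and $P_f\ne C$, so both values in~\eqref{eq:nonlin} are defined, and they must agree. Case~4 gives $x_e=-1/4$. In case~5, the relations $(2-x_e)v=-3x_e$ and $v\le0$ exclude $x_e<0$. The planar system thus has a real solution, and Lemma~\ref{lem:planar} applies.
\end{proof}

\subsection{Binary matrices of rank five}

Richter-Gebert proved that deciding whether a finite lattice is the face lattice of a $4$-polytope is $\ER$-complete~\cite{rg}. Dobbins~\cite{dobbins} expressed realizability of polytopes as a low-rank completion problem. We observe that his argument applies to RMD, and include it for completeness.

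\begin{theorem}\label{th:five}
Exact-RMD$(5)$ is $\ER$-complete for binary matrices whose first column is $\one$.
\end{theorem}
\begin{proof}
Given a lattice $\mathcal L$, check that every maximal chain has six elements and that every interval of length two has four elements. If not, $\mathcal L$ is not the face lattice of a $4$-polytope, and we output the matrix $(1)$ with $^+$ applied five times, which has ReLU-rank six. Otherwise, index the rows and columns by the elements other than the bottom, with the top first. Put $X_{ab}=1$ if $a\le b$, and $X_{ab}=0$ otherwise.

Suppose that a $4$-polytope has face lattice $\mathcal L$. Choose $p_a$ in the relative interior of the face $a$. Choose an affine function $\varphi_b$ that is nonnegative on the polytope and vanishes there exactly on the face $b$. For large $\lambda$, the matrix $\Theta_{ab}=1-\lambda\varphi_b(p_a)$ is an exact RMD of rank at most five.

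Conversely, take an exact RMD with points $p_a\in\R^4$, and let $\Pi$ be their convex hull. Column $b$ shows that $\Phi(b)=\conv\{p_a:a\le b\}$ is a face of $\Pi$ containing no other $p_a$. Sending the bottom to the empty face, we obtain an order embedding $\Phi$ of $\mathcal L$ into the face lattice of $\Pi$. Since maximal chains have six elements, $\Pi$ has dimension four and their images are complete flags. By the condition on intervals, the set of these flags is closed under changing one face. Any two flags of a polytope are connected by such changes, so $\Phi$ is onto.
\end{proof}

Theorems~\ref{th:four} and~\ref{th:five}, together with Lemma~\ref{lem:pad}, prove Theorem~\ref{th:main}(d).

\section{Conclusion}

Together with the rank-one result of~\cite{svg}, our results show that Fro-RMD is NP-hard for binary matrices at every fixed rank. Exact RMD passes from polynomial time to strong NP-hardness between ranks two and three, and it is $\ER$-complete from rank four on. Three questions remain open. We do not know whether Exact-RMD$(3)$ is in NP or is $\ER$-complete. Our exact reductions do not cover binary matrices at ranks three and four. Finally, we have not determined how well Fro-RMD can be approximated when $r\le2$.

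\begin{thebibliography}{99}
\bibitem{aam} M. Abrahamsen, A. Adamaszek, and T. Miltzow, ``The art gallery problem is $\ER$-complete,'' \emph{J. ACM}, vol.~69, 2022.
\bibitem{bbs} D. I. Bernstein, G. Blekherman, and R. Sinn, ``Typical and generic ranks in matrix completion,'' arXiv:1802.09513, 2018.
\bibitem{bk} A. Bhangale and S. Kopparty, ``The complexity of computing the minimum rank of a sign pattern matrix,'' arXiv:1503.04486, 2015.
\bibitem{dk} P. Delsarte and Y. Kamp, ``Low rank matrices with a given sign pattern,'' \emph{SIAM J. Discrete Math.}, vol.~2, pp.~51--63, 1989.
\bibitem{dobbins} M. G. Dobbins, ``Realizability of polytopes as a low rank matrix completion problem,'' \emph{Discrete Comput. Geom.}, vol.~51, 2014.
\bibitem{dkmr} M. G. Dobbins, L. Kleist, T. Miltzow, and P. Rz\k{a}\.zewski, ``Completeness for the complexity class $\forall\exists\R$ and area-universality,'' arXiv:1712.05142, 2017.
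\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{epmf} N. Gillis, S. Saha, S. Sicilia, and A. Vandaele, ``On the complexity of low-rank matrix signing and entrywise power matrix factorization,'' arXiv:2607.04875, 2026.
\bibitem{gv} N. Gillis and S. A. Vavasis, ``On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation,'' \emph{Math. Oper. Res.}, vol.~43, pp.~1072--1084, 2018.
\bibitem{peeters} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol.~16, pp.~417--431, 1996.
\bibitem{renegar} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, Part I,'' \emph{J. Symbolic Comput.}, vol.~13, pp.~255--299, 1992.
\bibitem{rg} J. Richter-Gebert, \emph{Realization Spaces of Polytopes}, Lecture Notes in Mathematics 1643. Springer, 1996.
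\bibitem{saul} L. K. Saul, ``A nonlinear matrix decomposition for mining the zeros of sparse data,'' \emph{SIAM J. Math. Data Sci.}, vol.~4, pp.~431--463, 2022.
\bibitem{subzero} L. K. Saul, N. Huang, D. Bollweg, J. Soules, and D. C. Halikias, ``Subzero matrix completion for sparse data analysis: large-scale learning of latent low-rank structure,'' arXiv:2608.21607, 2026.
\bibitem{svg} G. Seraghiti, A. Vandaele, and N. Gillis, ``The ReLU matrix decomposition: NP-hardness, ill-posedness, and ReLU-rank,'' arXiv:2610.22255, 2026.
\bibitem{tt} R. Tamassia and I. G. Tollis, ``Planar grid embedding in linear time,'' \emph{IEEE Trans. Circuits Syst.}, vol.~36, pp.~1230--1234, 1989.
\end{thebibliography}

\section*{Corrections to Section 3.2}
\begin{enumerate}
\item The first line of the table should read: column $E$ equals $1$ on all rows $P_i$ and $Q_j$, and $0$ on row $A$. Both parts of the proof of Theorem~\ref{th:three} use this definition.
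\item The first two paragraphs of the proof of Theorem~\ref{th:main}(c) should be disregarded, and nothing depends on them. The proof begins at ``Let $\rho=r-3$'' and is complete from there. It does not use Lemma~\ref{lem:pad}, which does not apply because $E$ vanishes in row $A$.
\end{enumerate}

\end{document}
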